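\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\title{Phase transition in the asymptotic behavior of the maximal correlation for multidimensional AR(1) model with $\alpha$-stable or power-law noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $d$-dimensional autoregressive model $\bX(t)=\Theta\bX(t-1)+\bZ(t)$ with heavy-tailed noise through the maximal correlation $\rho(h)$ between its past and its future at lag $h$. For symmetric $\alpha$-stable noise with any spectral measure we find an exact formula for $\rho(h)$. Next, let $\Theta$ be invertible with spectral radius $r<1$, and let the noise have a smooth density of order $(1+|x|)^{-d-\alpha}$ whose derivatives are at most of that order. This covers symmetric stable noise with a spectral density bounded above and below, and Student noise with any number $\alpha$ of degrees of freedom. We prove that there is a phase transition governed by $\kappa=r^{d+\alpha}/|\det\Theta|$. If $\kappa<1$, then $\rho(h)$ decays exponentially. If $\kappa\geq1$, then $\rho(h)=1$ at every lag, and the $\sqrt n$ central limit theorem fails for a generic square-integrable functional. Under the same assumptions we determine the whole spectrum of the transition operator on $L^q$ of the stationary law, $1<q<\infty$: it consists of the Gaussian eigenvalues and the disc of radius $\min(1,\kappa)^{1/q}$. We also characterize the real symmetric $\alpha$-stable moving average sequences that are $\rho$-mixing.
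\end{abstract}

\section{Introduction}

Autoregressive models with $\alpha$-stable noise are a standard description of multivariate data with large outliers. Their variance is infinite, so their dependence is usually summarized by the codifference or the covariation \cite{ST}. The behavior of these measures at large lags was found for one-dimensional ARMA models by Nowicka \cite{Now}. Grzesiek and Wy{\l}oma\'nska \cite{GW} treated the bidimensional AR(1) model with real eigenvalues and $1<\alpha<2$. In their formulas the cross-codifference and the cross-covariation decay exponentially, at rates set by the eigenvalue of largest modulus.

For a Gaussian process, the decay of linear dependence controls all nonlinear dependence as well. The maximal correlation between the past and the future equals the largest linear correlation, and it tends to zero exactly when the process is strongly mixing \cite{KR}. The Gaussian sequences with this property were described by Helson and Sarason \cite{HS}. For the Gaussian Ornstein--Uhlenbeck process, the nonzero spectrum of the transition operator consists of the products of the eigenvalues of the autoregressive matrix \cite{MPP}. It is therefore natural to ask whether the decay found in \cite{GW} means that the heavy-tailed model forgets its past in the same sense. The maximal correlation is a suitable measure for this question, because its definition requires no moments.

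In this paper we show that the answer depends on all the eigenvalues and on the tail index. Suppose that $d=2$, the eigenvalues satisfy $0<|\lambda_2|\leq|\lambda_1|<1$, and the noise is isotropic $\alpha$-stable or Student with $\alpha$ degrees of freedom. Then the maximal correlation tends to zero if and only if
\[
|\lambda_1|^{1+\alpha}<|\lambda_2|,
\]
and otherwise it equals $1$ at every lag. This happens although these models are absolutely regular with a geometric rate \cite{PT}. Theorem \ref{main} gives the threshold in every dimension, for invertible matrices and smooth noise densities with power-law decay. It also gives the complete spectrum of the transition operator, and it shows that the same threshold decides whether all square-integrable functionals obey the central limit theorem. For symmetric stable noise, Theorems \ref{exact} and \ref{stable} cover every spectral measure. Theorem \ref{ma} is a counterpart of the Helson--Sarason theorem for symmetric stable moving averages.

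The closest earlier results are the following. Chang and Chen \cite{CC} expressed the maximal correlation of two real stable variables through their L\'evy measure. Lemma \ref{op} is the vector form of their result and rests on their ideas. Related Poisson representations of L\'evy-driven Ornstein--Uhlenbeck semigroups are given in \cite{Pes}. R\"ockner and Wang \cite{RW} obtained a Poincar\'e inequality for such semigroups from a domination condition on the L\'evy measure. For stable noise in continuous time, this already shows that our condition is sufficient for a spectral gap. Eigenvalues and compactness of these semigroups are studied in \cite{Sar}, and a spectrum of similar shape is known for the Gaussian Fokker--Planck operator in polynomially weighted spaces \cite{GaW}. Geometrically ergodic chains without an $L^2$ spectral gap or central limit theorem were constructed in \cite{Br83,Hag}, see also \cite{KM}. To our knowledge, the necessity of the condition, its validity for non-stable noise, the description of the spectrum and the classification of moving averages are new.

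Section \ref{model} introduces the model and the assumptions on the noise. Section \ref{measures} defines the maximal correlation and computes it for stable noise. The phase transition is proved in Section \ref{asym}, and moving averages are treated in Section \ref{masec}. Section \ref{example} returns to the bidimensional systems of \cite{GW}, and Section \ref{concl} gives a summary. The lemmas are proved in the appendices.

\section{Multidimensional AR(1) model with heavy-tailed noise}\label{model}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means that $cg\leq f\leq Cg$. For $\alpha>0$ let
\[
w(x)=(1+|x|)^{-d-\alpha},\qquad x\in\R^d .
\]
One of $|y|$ and $|x-y|$ is always at least $|x|/2$, so $w*w\leq Cw$. We consider two classes of random vectors $\bZ$ in $\R^d$.

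\begin{enumerate}
\item[(S)] $\bZ$ is symmetric $\alpha$-stable, $0<\alpha<2$, with a nonzero symmetric spectral measure $\Gamma$ on the unit sphere $S_d$, that is,
\[
\E\exp\{i\langle\theta,\bZ\rangle\}=\exp\Big\{-\int_{S_d}|\langle\theta,s\rangle|^\alpha\,\Gamma(ds)\Big\}.
\]
\item[(P)] For some $\alpha>0$, $\bZ$ has an infinitely differentiable density $p$ such that $p\geq cw$ and $|\partial^kp|\leq C_kw$ for every multi-index $k$, including $k=0$.
\end{enumerate}

Under (S) the L\'evy measure of $\bZ$ is
\begin{equation}\label{levy}
\Lambda(B)=c_\alpha\int_{S_d}\int_\R \mathbf 1_B(ts)\,|t|^{-1-\alpha}\,dt\,\Gamma(ds).
\end{equation}
We call $\Gamma$ \emph{regular} if it has a density on $S_d$ that is bounded above and away from zero. Assumption (P) does not require symmetry. It holds for every nondegenerate multivariate Student law with $\alpha$ degrees of freedom, and it allows finite variance.

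\begin{definition}
Let $\Theta$ be a real $d\times d$ matrix with eigenvalues $\lambda_1,\dots,\lambda_d\in\mathbb C$ and spectral radius $r<1$. Let $\bZ(t)$, $t\in\Z$, be independent copies of a vector satisfying (S) or (P). The \emph{multidimensional AR(1) model} is the stationary solution of $\bX(t)-\Theta\bX(t-1)=\bZ(t)$, namely
\begin{equation}\label{ar}
\bX(t)=\sum_{j=0}^{\infty}\Theta^j\bZ(t-j).
\end{equation}
The law of $\bX(0)$ is denoted by $\mu$.
\end{definition}

The two classes of noise are handled together by means of the following notion.

\begin{definition}
A measure $\nu$ on $\R^m\setminus\{0\}$ is a \emph{tail measure} of a random vector $W$ if $\Pr(|W|>t)\leq Ct^{-\alpha}$ for all $t>0$ and, along a fixed sequence $R\to\infty$,
\[
R^\alpha\,\E g(W/R)\longrightarrow\int g\,d\nu
\]
for every bounded Lipschitz function $g$ that vanishes near the origin.
\end{definition}

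A tail measure is finite outside each neighborhood of the origin. For a linear map $B$, we write $B\nu$ for the image of $\nu$ with any mass at the origin removed. Part c) below is the familiar single big jump principle, see \cite{DR}.

\begin{lemma}\label{tail}
\begin{enumerate}[a)]
\item The L\'evy measure of a symmetric $\alpha$-stable vector is a tail measure of that vector. If (S) holds with a regular $\Gamma$, then (P) holds.
\item Under (P), $\bZ$ has a tail measure $\Lambda$ whose density is $\asymp|x|^{-d-\alpha}$.
\item Let $\bZ$ have a tail measure $\Lambda$, and let $B_j:\R^d\to\R^m$, $j\geq0$, be linear maps whose norms decay geometrically. Then $\sum_jB_j\Lambda$ is a tail measure of $\sum_jB_j\bZ(j)$, along the same sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

From now on $\Lambda$ is the tail measure from part a) or b). We put
\begin{equation}\label{Dh}
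M_h=\sum_{j\geq h}\Theta^j\Lambda,\qquad M=M_0,\qquad D_h=\Big\|\frac{dM_h}{dM}\Big\|_{L^\infty(M)}\in[0,1].
\end{equation}
Thus $M$ is a tail measure of $\bX(0)$. The density $dM_h/dM$ can be read as the probability that a given large value of the process was caused by a shock at least $h$ steps old. Let $TV=V\circ\Theta$, where functions are set to zero at the origin. Since $\int|T^hV|^q\,dM=\int|V|^q\,dM_h$, we have
\begin{equation}\label{Tnorm}
\|T^h\|_{L^q(M)\to L^q(M)}=D_h^{1/q},\qquad 1\leq q<\infty.
\end{equation}

\section{Maximal correlation for multidimensional AR(1) model with $\alpha$-stable noise}\label{measures}

\begin{definition}
The \emph{maximal correlation} $\MC(U,V)$ of two random elements is the least $s\geq0$ such that
\[
|\Cov(f(U),g(V))|\leq s\sqrt{\Var f(U)\,\Var g(V)}
\]
whenever $f(U)$ and $g(V)$ are real and square-integrable. For a stationary sequence $\{\bX(t)\}$ and $h\geq1$ we put
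\[
\rho(h)=\MC\big((\bX(t))_{t\leq0},(\bX(t))_{t\geq h}\big).
\]
The sequence is \emph{$\rho$-mixing} if $\rho(h)\to0$.
\end{definition}

The model (\ref{ar}) is a Markov chain with transition operator $Pf(x)=\E f(\Theta x+\bZ)$, which is a contraction on every $L^q(\mu)$. Let $\Pi f=\int f\,d\mu$. The Markov property gives, see \cite{Br05},
\begin{equation}\label{markov}
\rho(h)=\MC(\bX(0),\bX(h))=\|P^h-\Pi\|_{L^2(\mu)\to L^2(\mu)} .
\end{equation}
In particular $\rho(h+k)\leq\rho(h)\rho(k)$. So either $\rho(h)=1$ for all $h$, or $\rho(h)$ decays exponentially. In the second case $P$ is said to have a \emph{spectral gap}.

\begin{definition}[see \cite{CC}]
For a measure $\nu$ on $(\R^k\times\R^l)\setminus\{0\}$, let $\Op(\nu)$ be the least $s\geq0$ such that
\[
\Big|\int\varphi(u)\chi(v)\,d\nu\Big|\leq s\Big(\int\varphi(u)^2d\nu\Big)^{1/2}\Big(\int\chi(v)^2d\nu\Big)^{1/2}
\]
for all real square-integrable Borel functions $\varphi,\chi$ with $\varphi(0)=\chi(0)=0$.
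\end{definition}

\begin{lemma}\label{op}
If $\nu$ is a tail measure of $(U,V)$, then $\MC(U,V)\geq\Op(\nu)$. If $(U,V)$ is symmetric $\alpha$-stable with L\'evy measure $\nu$, $0<\alpha<2$, then $\MC(U,V)=\Op(\nu)$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{exact}
Under (S), for every spectral measure and every $h\geq1$, the model (\ref{ar}) satisfies
\[
\rho(h)=\sqrt{D_h}.
\]
\end{theorem}
\begin{proof}
The L\'evy measure $\nu$ of $(\bX(0),\bX(h))$ is the image of $M$ under $x\mapsto(x,\Theta^hx)$ plus a measure carried by $\{0\}\times\R^d$. Away from the origin, both of its marginals equal $M$. If $\varphi(0)=\chi(0)=0$, then $\int\varphi\chi\,d\nu=\int\varphi\,T^h\chi\,dM$. Hence $\Op(\nu)$ is the norm of $T^h$ on $L^2(M)$. The result follows from Eqs. (\ref{Tnorm}), (\ref{markov}) and Lemma \ref{op}.
\end{proof}

\section{The asymptotic behavior of the maximal correlation for multidimensional AR(1) model}\label{asym}

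For an invertible $\Theta$ we define
\[
b_h=\frac{\|\Theta^h\|^{d+\alpha}}{|\det\Theta|^h},\qquad \kappa=\lim_{h\to\infty}b_h^{1/h}=\frac{r^{d+\alpha}}{|\det\Theta|}.
\]
Equivalently,
\[
\kappa=r^{\alpha-\alpha_*},\qquad\text{where}\quad \alpha_*=\sum_{i=1}^d\Big(\frac{\log|\lambda_i|}{\log r}-1\Big)\geq0 .
\]
The two regimes are listed in Table \ref{cases}.

\begin{table}[h]
\centering
\caption{The two regimes of the model.}\label{cases}
\begin{tabular}{|c|c|c|c|}\hline
 & in terms of $\kappa$ & in terms of $\alpha$ & for $d=2$, $|\lambda_1|\geq|\lambda_2|$\\ \hline\hline
CASE I & $\kappa<1$ & $\alpha>\alpha_*$ & $|\lambda_1|^{1+\alpha}<|\lambda_2|$\\ \hline
CASE II & $\kappa\geq1$ & $\alpha\leq\alpha_*$ & $|\lambda_1|^{1+\alpha}\geq|\lambda_2|$\\ \hline
\end{tabular}
\end{table}

The threshold has a simple explanation when $d=2$ and $|\lambda_1|>|\lambda_2|$. After $j$ steps, a typical shock has turned to within an angle of order $\varepsilon=|\lambda_2/\lambda_1|^j$ of the leading eigenvector. A large value in that angle may come from a new shock, with weight $\varepsilon$, or from a shock of age $j$, with weight $|\lambda_1|^{\alpha j}$. The second weight divided by the first is $\kappa^j$. In CASE II these ratios are not summable, so the direction of a large observation can reveal that it comes from the distant past.

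We first state four lemmas. In them $1<q<\infty$, the space $L^q(\mu)$ is complex, and $\|\cdot\|_e$ is the distance of an operator on $L^q(\mu)$ from the compact operators. Under (P), $\pi$ denotes the continuous density of $\mu$.

\begin{lemma}\label{density}
Let $\Theta$ be invertible and let $\Lambda$ have a density $\asymp|x|^{-d-\alpha}$. Then $D_h\asymp b_h$ in CASE I, and $D_h=1$ for all $h$ in CASE II.
\end{lemma}

\begin{lemma}\label{struct}
Assume (P) and let $\Theta$ be invertible. Then $\pi\geq cw$, and the following statements hold.
\begin{enumerate}[a)]
\item Let $s>0$, and let $f=P^nf_n$ with $\|f_n\|_{L^q(\mu)}\leq Cs^{-n}$ for all $n\geq1$. If $k\in\N$ and $r^k<s$, then $f$ is a polynomial of degree less than $k$.
\item For every $\theta\in\R$ there is an invertible isometry $J$ of $L^q(\mu)$ such that $J^{-1}PJ-e^{i\theta}P$ is compact.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{ess}
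\begin{enumerate}[a)]
\item Under (S) or (P) we have $\|P^h\|_e\geq D_h^{1/q}$.
\item Assume (P), and let $\Theta$ be invertible with $\kappa<1$. Then $\pi\asymp w$ and $\|P^h\|_e\leq Cb_h^{1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemmas \ref{density}--\ref{ess} are proved in Appendix B.
\end{proof}

For real $f\in L^2(\mu)$ let $S_nf=n^{-1/2}\sum_{t=1}^n\big(f(\bX(t))-\Pi f\big)$. We say that $f$ \emph{satisfies the CLT} if $S_nf$ converges in law to a centered normal variable, possibly degenerate.

\begin{lemma}\label{clt}
Assume (S) or (P).
\begin{enumerate}[a)]
\item If $\rho(h)<1$ for some $h$, then every real $f\in L^2(\mu)$ satisfies the CLT.
\item If $D_h=1$ for all $h$, then the functions $f$ for which $\{S_nf\}$ is tight form a set of the first Baire category in real $L^2(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{main}
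Let the noise in Eq. (\ref{ar}) satisfy (P) with some $\alpha>0$, and let $\Theta$ be invertible.
\begin{enumerate}[a)]
\item For $1<q<\infty$, the spectrum of $P$ on $L^q(\mu)$ is
\[
\big\{z\in\mathbb C:\ |z|\leq\min(1,\kappa)^{1/q}\big\}\ \cup\ \big\{\lambda_1^{n_1}\cdots\lambda_d^{n_d}:\ n_1,\dots,n_d\in\N_0\big\}.
\]
\item In CASE I,
\[
\lim_{h\to\infty}\rho(h)^{1/h}=\max(r,\sqrt\kappa)<1,
\]
and every real $f\in L^2(\mu)$ satisfies the CLT. If the noise satisfies (S) with a regular $\Gamma$, then more precisely
\[
\rho(h)\asymp\|\Theta^h\|^{(d+\alpha)/2}\,|\det\Theta|^{-h/2}.
\]
\item In CASE II, $\rho(h)=1$ for every $h$. Moreover, for all real $f\in L^2(\mu)$ outside a set of the first category, the sequence $\{S_nf\}$ is not tight.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two standard facts, see \cite[Ch.~XI]{GGK}. First, $z-P$ is a Fredholm operator whenever $|z|>r_e:=\lim_h\|P^h\|_e^{1/h}$. Second, suppose that $z-P$ is Fredholm on a connected open set and invertible at one of its points. Then the spectrum of $P$ in that set is countable and consists of eigenvalues. By Lemmas \ref{density} and \ref{ess}, and since $\|P\|=1$,
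\[
r_e=\min(1,\kappa)^{1/q}>0 .
\]

\emph{Spectrum outside the disc.} Let $z$ be in the spectrum, with $|z|>r_e$. Then $Pf=zf$ for some $f\neq0$. Lemma \ref{struct} a), applied with $f_n=z^{-n}f$, shows that $f$ is a polynomial. Let $k$ be its degree. On an open cone we have $|f(x)|\geq c|x|^k$ for large $|x|$, and $\pi\geq cw$, so $kq<\alpha$. Therefore $\bZ$ has moments of order $k$, and $Pf-f\circ\Theta$ has degree less than $k$. It follows that $z$ is an eigenvalue of the map $g\mapsto g\circ\Theta$ on homogeneous polynomials of degree $k$. The eigenvalues of this map are the products of $k$ eigenvalues of $\Theta$.

Conversely, let $z$ be such a product, with $|z|>r_e$. Then $\kappa<1$ and $r^k\geq|z|>\kappa^{1/q}\geq r^{\alpha/q}$, so $kq<\alpha$. Since $\pi\asymp w$, all polynomials of degree at most $k$ belong to $L^q(\mu)$. On this space $P$ is block triangular with respect to the degree, and so $z$ is an eigenvalue.

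\emph{The disc.} The spectrum is closed, so it suffices to exclude a resolvent point $z_0$ with $0<|z_0|<r_e$. Suppose that there is one. A neighborhood of $z_0$ then lies in the resolvent set. By Lemma \ref{struct} b), the set of $z$ for which $z-P$ is Fredholm is invariant under rotations. It therefore contains an open annulus around the circle $|z|=|z_0|$. The spectrum in this annulus is countable, so some circle $|z|=s$ with $0<s<r_e$ does not meet the spectrum.

Let $L^q(\mu)=E_{\rm in}\oplus E_{\rm out}$ be the Riesz decomposition given by this circle. On $E_{\rm out}$ the operator $P$ is invertible and $\|P^{-n}\|\leq Cs^{-n}$. By Lemma \ref{struct} a), $E_{\rm out}$ consists of polynomials of bounded degree, so it has finite dimension. On $E_{\rm in}$ we have $\|P^n\|\leq Cs^n$. Hence $r_e\leq s$, a contradiction. This proves a).

\emph{Part b).} By Eq. (\ref{markov}), the limit of $\rho(h)^{1/h}$ is the spectral radius of $P$ on the centered functions in $L^2(\mu)$. The spectrum on this subspace can differ from the one in a) only at the point $1$. Since $r_e<1$, the point $1$ could belong to it only as an eigenvalue. The first part of the proof shows that $Pf=f$ forces $k=0$, that is, a constant $f$. So the spectral radius is $\max(r,\sqrt\kappa)$. The remaining claims follow from Lemma \ref{clt} a), Theorem \ref{exact} and Lemma \ref{density}.

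\emph{Part c).} The operator $\Pi$ has rank one. Taking $q=2$, we get $\rho(h)\geq\|P^h\|_e\geq\sqrt{D_h}=1$. Lemma \ref{clt} b) gives the last claim.
\end{proof}

For stable noise there is a criterion that needs neither a regular spectral measure nor an invertible matrix.

\begin{theorem}\label{stable}
Under (S), the following statements are equivalent for the model (\ref{ar}):
\begin{enumerate}[i)]
\item $\rho(h)<1$ for some $h$;
\item $\rho(h)$ decays exponentially;
\item every real $f\in L^2(\mu)$ satisfies the CLT;
\item $\sum_{j\geq0}\Theta^j\Lambda\leq C\sum_{0\leq j<h}\Theta^j\Lambda$ for some $h$ and $C$.
\end{enumerate}
If $\Gamma$ has finite support, they hold if and only if the vectors $\Theta^js$, with $j\geq0$ and $s\in\operatorname{supp}\Gamma$, lie on finitely many lines through the origin.
\end{theorem}
\begin{proof}
Statement iv) says that $D_h<1$ for some $h$. The equivalences therefore follow from Theorem \ref{exact}, Eq. (\ref{markov}) and Lemma \ref{clt}.

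Let $\Gamma$ have finite support. Then each $\Theta^j\Lambda$ is carried by finitely many lines, and on each of them it is a multiple of $|t|^{-1-\alpha}dt$. So $dM_h/dM$ is constant on each line charged by $M$, and this constant tends to zero as $h\to\infty$. If there are finitely many such lines, then $D_h\to0$. Otherwise, for every $h$ one of them is charged by no $\Theta^j\Lambda$ with $j<h$, and so $D_h=1$.
\end{proof}

\begin{corollary}
Let $d\bX(t)=A\bX(t)\,dt+d\mathbf L(t)$, where $\mathbf L$ is a symmetric $\alpha$-stable L\'evy process with a regular spectral measure, $0<\alpha<2$. Let the eigenvalues $\beta_1,\dots,\beta_d$ of $A$ have negative real parts, and put
\[
\omega=(d+\alpha)\max_i\operatorname{Re}\beta_i-\operatorname{tr}A .
\]
For $t>0$ and $1<q<\infty$, the transition operator $P_t$ on $L^q$ of the stationary law has spectrum
\[
\{|z|\leq e^{t\min(\omega,0)/q}\}\cup\{e^{t(n_1\beta_1+\dots+n_d\beta_d)}:\ n_i\in\N_0\}.
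\]
There is a spectral gap if and only if $\omega<0$.
\end{corollary}
\begin{proof}
Sampling with step $t$ gives the model (\ref{ar}) with $\Theta=e^{tA}$ and $\kappa=e^{t\omega}$. Its noise is symmetric stable with L\'evy measure $\int_0^te^{sA}\Lambda\,ds$, where $\Lambda$ is the L\'evy measure of $\mathbf L$. This measure has a density $\asymp|x|^{-d-\alpha}$, so Lemma \ref{tail} a) and Theorem \ref{main} apply.
\end{proof}

\section{The asymptotic behavior of the maximal correlation for moving averages with $\alpha$-stable noise}\label{masec}

In one dimension we can treat every linear filter, causal or not.

\begin{theorem}\label{ma}
Let $Y(t)=\sum_{k\in\Z}\psi_kZ(t-k)$, where $Z(t)$ are independent copies of a nonzero real symmetric $\alpha$-stable variable, $0<\alpha<2$, and the real coefficients satisfy $0<\sum_k|\psi_k|^\alpha<\infty$. Then $\{Y(t)\}$ is $\rho$-mixing if and only if there are an integer $m\geq1$ and numbers $c_+,c_-\in(-1,1)$ such that
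\begin{equation}\label{geom}
\psi_{k+m}=c_+\psi_k\quad\text{and}\quad\psi_{-k-m}=c_-\psi_{-k}\qquad\text{for all large }k.
\end{equation}
In that case $\rho(h)^{1/h}\to\gamma^{\alpha/2}$, where $\gamma=\limsup_{|k|\to\infty}|\psi_k|^{1/|k|}<1$. Otherwise $\rho(h)=1$ for every $h$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
For a causal ARMA model with coprime polynomials, Eq. (\ref{geom}) says that the autoregressive polynomial divides $1-c_+z^m$. Thus a symmetric stable AR(2) model with nonzero real characteristic roots $\lambda_1,\lambda_2\in(-1,1)$ is $\rho$-mixing if and only if $\lambda_1=-\lambda_2$.

The proof that $\rho(h)=1$ uses only the inequality in Lemma \ref{op} and the form $c|z|^{-1-\alpha}dz$ of the tail measure of the noise. By Lemma \ref{tail} c), it also applies to ARMA models with Student noise, for any number of degrees of freedom.
\end{remark}

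\section{Example}\label{example}

Consider the bidimensional model of \cite{GW}, with noise satisfying (S) and
\[
\Theta=\begin{bmatrix}a_1&a_2\\a_3&a_4\end{bmatrix}.
\]
The cross-dependence measures studied there compare one value of $X_1$ with one value of $X_2$. The maximal correlation of such a pair decays exponentially in both regimes. Two consecutive values of each component are enough to detect the transition.

\begin{lemma}\label{cross}
Assume (S). Let $a_2a_3\neq0$, and let $M$ give no mass to the coordinate axes. Then, for $h\geq1$,
\begin{gather*}
\MC(X_1(0),X_2(h))\leq C\|\Theta^h\|^{\alpha/2},\\
\rho(h+1)\leq\MC\big((X_1(-1),X_1(0)),(X_2(h),X_2(h+1))\big)\leq\rho(h).
\end{gather*}
The same holds with $X_1$ and $X_2$ interchanged.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

The assumption on the axes holds whenever $\Theta$ is invertible and $\Gamma$ has a density. The two matrices used as examples in \cite{GW} are
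\[
\Theta_1=\begin{bmatrix}-0.2&0.1\\-0.3&0.6\end{bmatrix},\qquad
\Theta_2=\begin{bmatrix}0.5&0.1\\-0.1&0.7\end{bmatrix}.
\]

The spectral measure chosen there is carried by the two lines of slopes $\pm\sqrt3$. Under an invertible matrix, a line has a finite orbit only if it is invariant under some power of the matrix. The invariant lines of the powers of $\Theta_1$ have slopes $4\pm\sqrt{13}$, and the only invariant line of the powers of $\Theta_2$ has slope $1$. By Theorem \ref{stable}, both systems have $\rho(h)=1$ for all $h$. The matrices are rational and invertible, so no vector $\Theta^j(1,\pm\sqrt3)^{\top}$ has a zero coordinate, and Lemma \ref{cross} applies. In both systems, two consecutive values of $X_1$ and two consecutive values of $X_2$ therefore have maximal correlation $1$, however far apart they are.

With a regular spectral measure the two matrices behave differently. The matrix $\Theta_2$ is similar to a Jordan block with eigenvalue $0.6$, so $\alpha_*=0$ and
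\[
\rho(h)\asymp h^{1+\alpha/2}\,0.6^{\alpha h/2}.
\]
The eigenvalues of $\Theta_1$ are $0.2\pm\sqrt{0.13}$, so $\alpha_*\approx2.16$, and $\rho(h)=1$ for every $h$ and every $\alpha<2$. With Student noise, this system has a spectral gap exactly when the number of degrees of freedom exceeds $\alpha_*$. For three degrees of freedom, $\rho(h)^{1/h}$ tends to about $0.78$, while $r\approx0.56$.

\section{Conclusions}\label{concl}

For a multidimensional AR(1) model with an invertible matrix and noise satisfying (P), the number $\kappa=r^{d+\alpha}/|\det\Theta|$ decides whether the maximal correlation decays and whether all square-integrable functionals satisfy the central limit theorem. It also gives the radius of the disc that heavy tails add to the Gaussian spectrum. For symmetric stable noise we obtained the maximal correlation exactly, for every spectral measure, and we found all real $\rho$-mixing moving average sequences. The examples show that exponential decay of the codifference and the covariation is compatible with maximal correlation $1$ at all lags. We have not determined the full spectrum for noise outside (P), such as stable noise with a singular spectral measure.

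\appendix

\section*{Appendix A: Proofs of Lemmas \ref{tail} and \ref{op}}

Throughout the appendices $\epsilon_j=\frac12(j+1)^{-2}$, so that $\sum_{j\geq0}\epsilon_j<1$. We denote by $\mathcal L$ the class of real Lipschitz functions with compact support not containing the origin. It is dense in $L^q(\nu)$, $q<\infty$, for every tail measure $\nu$.

\begin{proof}[Proof of Lemma \ref{tail}]
a) Write $\bZ=\mathbf L(1)$ for a stable L\'evy process $\mathbf L$. Then $\bZ/R$ has the law of $\mathbf L(R^{-\alpha})$. By \cite[Cor.~8.9]{Sato}, $t^{-1}\E g(\mathbf L(t))\to\int g\,d\Lambda$ as $t\to0$, for every bounded continuous $g$ vanishing near the origin. This gives the convergence and also the bound on $\Pr(|\bZ|>t)$.

If $\Gamma$ is regular, then $\Lambda$ has an even density $m\asymp|x|^{-d-\alpha}$. Put $m'=\min(m,1)$ and $m''=m-m'$. Then $m'\asymp w$, and $m''$ has bounded support. The function
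\[
\theta\mapsto\int(1-\cos\langle\theta,x\rangle)\,m''(x)\,dx
\]
is smooth, its derivatives grow at most polynomially, and it is at least $c|\theta|^\alpha-C$. So the symmetric infinitely divisible law with L\'evy density $m''$ has a density $p_0$ in the Schwartz class. The compound Poisson law with L\'evy density $m'$ equals $c_0(\delta_0+g\,dx)$, where $c_0>0$ and $g=\sum_{n\geq1}(m')^{*n}/n!$. Since $w*w\leq Cw$, we have $g\asymp w$. Hence $p=c_0(p_0+p_0*g)$ satisfies (P).

b) The functions $|x|^{d+\alpha}R^{d+\alpha}p(Rx)$ are uniformly bounded, and they are at least $c(R|x|/(1+R|x|))^{d+\alpha}$. Along a sequence $R\to\infty$ they converge in the weak* topology of $L^\infty$ to a function $\ell\asymp1$. Take $\Lambda(dx)=\ell(x)|x|^{-d-\alpha}dx$.

c) Put $Y_j=B_j\bZ(j)$, $W=\sum_jY_j$ and $W_J=\sum_{j<J}Y_j$. We have
\begin{equation}\label{rest}
\Pr\Big(\sum_{j\geq J}|Y_j|>t\Big)\leq\sum_{j\geq J}\Pr(|Y_j|>\epsilon_jt)\leq\eta_Jt^{-\alpha},
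\end{equation}
where $\eta_J=C\sum_{j\geq J}(\|B_j\|/\epsilon_j)^\alpha\to0$. With $J=0$ this gives the tail bound for $W$, and also for $W_J$ uniformly in $J$.

Let $g$ be bounded and Lipschitz, with $g(x)=0$ for $|x|\leq\delta$. Fix $J$ and $\varepsilon<\delta/(2J)$, and consider the difference $g(W_J/R)-\sum_{j<J}g(Y_j/R)$. It vanishes if no $|Y_j|$, $j<J$, exceeds $\varepsilon R$. The probability that two of them do is $O(R^{-2\alpha})$. If only $|Y_j|$ does, the difference is at most $CJ\varepsilon$ in modulus, and it vanishes unless $|Y_j|>\delta R/2$. Letting $R\to\infty$ and then $\varepsilon\to0$, we get
\[
R^\alpha\E g(W_J/R)\to\sum_{j<J}\int g(B_jz)\,\Lambda(dz).
\]
The same limit for $|g|$, together with the uniform tail bound, shows that the series over all $j$ converges absolutely. Finally, for $\varepsilon<\delta/2$,
\[
|g(W/R)-g(W_J/R)|\leq C\varepsilon\mathbf 1_{\{|W|>\delta R/2\}}+C\mathbf 1_{\{|W-W_J|>\varepsilon R\}}.
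\]
By Eq. (\ref{rest}), $R^\alpha$ times the expectation of the right-hand side is at most $C\varepsilon+C\eta_J\varepsilon^{-\alpha}$. We let $J\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{op}]
Let $\varphi,\chi\in\mathcal L$. The means of $\varphi(U/R)$ and $\chi(V/R)$ are $O(R^{-\alpha})$. Hence their covariance and their variances, multiplied by $R^\alpha$, converge to $\int\varphi\chi\,d\nu$, $\int\varphi^2d\nu$ and $\int\chi^2d\nu$. By density, $\MC(U,V)\geq\Op(\nu)$.

For the opposite inequality we use two properties of the maximal correlation. First, if the pairs $(\xi_i,\eta_i)$, $i\leq n$, are independent, then $\MC((\xi_i)_i,(\eta_i)_i)=\max_i\MC(\xi_i,\eta_i)$, see \cite[Theorem~1]{Wit}. Second, $\MC$ is lower semicontinuous under weak convergence, because it suffices to test the defining inequality on bounded continuous functions.

Let $(U,V)$ be symmetric stable. Let $\nu_\varepsilon$ be the image of $\nu$ under
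\[
(u,v)\mapsto(u\mathbf 1_{\{|u|>\varepsilon\}},\,v\mathbf 1_{\{|v|>\varepsilon\}}),
\]
with the origin removed. This measure is symmetric, it has a finite mass $L$, and $\Op(\nu_\varepsilon)\leq\Op(\nu)$. For $n>L$ put $\delta=L/n$, and let $(\xi,\eta)$ have the law $(1-\delta)\delta_0+\nu_\varepsilon/n$. In computing $\MC(\xi,\eta)$ we may assume that $f(0)=g(0)=0$. Then $(\E f(\xi))^2\leq\delta\,\E f(\xi)^2$, and likewise for $g$. Therefore
\[
\MC(\xi,\eta)\leq\frac{\Op(\nu)+\delta}{1-\delta}.
\]
By the first property, this bound also holds for the sum of $n$ independent copies of $(\xi,\eta)$. As $n\to\infty$, this sum converges in law to the compound Poisson vector with L\'evy measure $\nu_\varepsilon$. As $\varepsilon\to0$, that vector converges in law to $(U,V)$, by dominated convergence in the characteristic exponent. The second property now gives $\MC(U,V)\leq\Op(\nu)$.
\end{proof}

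\section*{Appendix B: Proofs of Lemmas \ref{density}--\ref{ess}}

\begin{proof}[Proof of Lemma \ref{density}]
Let $m_j$ be the density of $\Theta^j\Lambda$. With constants independent of $j$, we have almost everywhere
\[
\frac{m_j(x)}{m_0(x)}\asymp v_j(x):=\frac1{|\det\Theta|^j}\Big(\frac{|x|}{|\Theta^{-j}x|}\Big)^{d+\alpha}.
\]
The function $v_j$ is continuous on $\R^d\setminus\{0\}$, and its maximum is $b_j$. The measure $M$ is equivalent to the Lebesgue measure, and $dM_h/dM=\sum_{j\geq h}m_j/\sum_{j\geq0}m_j$.

In CASE I we have $\sum_jb_j<\infty$, so $\sum_jm_j\asymp m_0$. Since $b_{h+j}\leq b_hb_j$, it follows that
\[
cb_h\leq D_h\leq C\sum_{j\geq h}b_j\leq Cb_h.
\]

In CASE II let $x_0\neq0$ be the real part of an eigenvector whose eigenvalue has modulus $r$. Then $|\Theta^{-j}x_0|\leq Cr^{-j}$, so $v_j(x_0)\geq c\kappa^j\geq c$. Hence, for every $K$, we have $\sum_jv_j>K$ on a neighborhood of $x_0$. Almost everywhere on that neighborhood,
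\[
1-\frac{dM_h}{dM}\leq\frac CK\sum_{j<h}b_j .
\]
Letting $K\to\infty$ gives $D_h=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{struct}]
For $n\geq1$ let $p_n$ be the density of $\sum_{j<n}\Theta^j\bZ(j)$. By (P), for every multi-index $k$ and every $K$ we have $|\partial^kp(y-u)|\leq C_{k,K}\,p(y)$ when $|u|\leq K$. The density $p_n$ is the convolution of $p$ with a probability measure, so it satisfies the same inequality with the same constant.

Choose $K_0$ such that $\Pr(|\Theta^n\bX(0)|\leq K_0)\geq1/2$ for all $n$. The inequality with $k=0$ gives
\[
\pi(y)=\E p_n(y-\Theta^n\bX(0))\geq c\,p_n(y),
\]
with $c$ independent of $n$. In particular $\pi\geq cw$. Moreover,
\begin{equation}\label{harnack}
|\partial^kp_n(y-u)|\leq C_{k,K}\,\pi(y),\qquad n\geq1,\quad y\in\R^d,\quad|u|\leq K .
\end{equation}
Put $G_nf(u)=\int f(y)p_n(y-u)\,dy$, so that $P^nf(x)=G_nf(\Theta^nx)$. By Eq. (\ref{harnack}), $G_nf$ is smooth and, uniformly in $n$,
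\begin{equation}\label{smooth}
\sup_{|u|\leq K}|\partial^kG_nf(u)|\leq C_{k,K}\|f\|_{L^q(\mu)}.
\end{equation}
By the Arzel\`a--Ascoli theorem, it follows that
\begin{equation}\label{compact}
\mathbf 1_BP^n\ \text{is compact on }L^q(\mu)\text{ for every bounded Borel set }B.
\end{equation}

a) The argument adapts the one used for Gaussian eigenfunctions in \cite{MPP}. For every $n$, the function $f$ agrees almost everywhere with the smooth function $(G_nf_n)\circ\Theta^n$. These smooth functions therefore coincide, and we identify $f$ with them. For fixed $x$ and large $n$ we have $|\Theta^nx|\leq1$. By Eq. (\ref{smooth}), every derivative of $f$ of order $k$ at $x$ is at most $C\|\Theta^n\|^ks^{-n}$ in modulus. This tends to zero when $r^k<s$.

b) Define
\[
\tau(x)=\sum_{j\geq0}\min(|\Theta^jx|,1).
\]
Then $\tau(x)-\tau(\Theta x)=1$ for $|x|\geq1$. For fixed $z$ we also have $\tau(y+z)-\tau(y)\to0$ as $|y|\to\infty$. Indeed, the $j$-th term of this difference is bounded by $|\Theta^jz|$, and it vanishes for large $|y|$ because $\Theta$ is invertible. Consequently $\tau(x)-\tau(\Theta x+z)\to1$ as $|x|\to\infty$.

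Let $J$ be the multiplication by $e^{-i\theta\tau}$, and let $Q=J^{-1}PJ-e^{i\theta}P$. Then
\[
Qf(x)=\E\big[\Delta(x)f(\Theta x+\bZ)\big],\qquad \Delta(x)=e^{i\theta(\tau(x)-\tau(\Theta x+\bZ))}-e^{i\theta}.
\]
Let $q'$ be the conjugate exponent and $\varepsilon(x)=(\E|\Delta(x)|^{q'})^{1/q'}$. By dominated convergence, $\varepsilon(x)\to0$ as $|x|\to\infty$. H\"older's inequality gives $|Qf|^q\leq\varepsilon^q\,P|f|^q$. Since $\mu$ is invariant,
\[
\|\mathbf 1_{\{|x|>K\}}Q\|\leq\sup_{|x|>K}\varepsilon(x)\longrightarrow0\qquad\text{as }K\to\infty.
\]
The operator $\mathbf 1_{\{|x|\leq K\}}Q$ is compact by Eq. (\ref{compact}). Hence $Q$ is compact.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ess}]
a) For $V\in\mathcal L$ write $V_R(x)=V(x/R)$. Lemma \ref{tail} c), applied to $\bX(0)$ and to $(\bX(0),\bX(h))$, gives for $U,V\in\mathcal L$ and every exponent $a\geq1$
\begin{equation}\label{limits}
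R^\alpha\!\int|V_R|^a\,d\mu\to\int|V|^a\,dM,\qquad R^\alpha\!\int U_R\,P^hV_R\,d\mu\to\int U\,T^hV\,dM .
\end{equation}
The functions $R^{\alpha/q}V_R$ are bounded in $L^q(\mu)$, and their supports have $\mu$-measure tending to zero. So they converge weakly to zero, and every compact operator $Q$ maps them to a sequence that tends to zero in norm. Pairing $(P^h-Q)R^{\alpha/q}V_R$ with $R^{\alpha/q'}U_R$ and passing to the limit, we obtain
\[
\Big|\int U\,T^hV\,dM\Big|\leq\|P^h-Q\|\,\|U\|_{L^{q'}(M)}\|V\|_{L^q(M)} .
\]
By density and Eq. (\ref{Tnorm}), $\|P^h-Q\|\geq D_h^{1/q}$.

b) We use the following observation twice. If a random vector has a density at most $C|x|^{-d-\alpha}$, then its image under $\Theta^j$ has a density at most $Cb_j|x|^{-d-\alpha}$.

Write $\bX(0)=\sum_jY_j$ with $Y_j=\Theta^j\bZ(-j)$. At least one index $j$ satisfies $|Y_j|\geq\epsilon_j|\bX(0)|$. Conditioning on all the summands other than $Y_j$, we get for every Borel set $B$
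\[
\mu(B)\leq\sum_j\Pr\big(\bX(0)\in B,\ |Y_j|\geq\epsilon_j|\bX(0)|\big)\leq C\sum_jb_j\epsilon_j^{-d-\alpha}\int_B|x|^{-d-\alpha}dx .
\]
The series converges because $\kappa<1$. Also $\pi\leq\sup p$. Hence $\pi\leq Cw$, and so $\pi\asymp w$. By Eq. (\ref{harnack}), $p_h\leq Cw$ uniformly in $h$.

The set $B_h=\{x:|\Theta^hx|\leq1\}$ is bounded, so $\mathbf 1_{B_h}P^h$ is compact. On $\{|u|>1\}$ the density of $\Theta^h\bX(0)$ is at most $Cb_hw(u)$. Jensen's inequality now gives
\[
\int_{B_h^c}|P^hf|^q\,d\mu\leq Cb_h\int|f(y)|^q\int w(u)\,p_h(y-u)\,du\,dy\leq Cb_h\int|f|^q\,d\mu,
\]
where we used $w*w\leq Cw\leq C\pi$. Therefore $\|P^h\|_e\leq Cb_h^{1/q}$.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{clt}}

The chain (\ref{ar}) is ergodic, being a function of an i.i.d.\ sequence. Suppose that $\sum_n\|P^nf-\Pi f\|_{L^2(\mu)}<\infty$. Then $f-\Pi f=g-Pg$ for some $g\in L^2(\mu)$. By the theorem of Gordin and Lifshits \cite{GL}, $f$ satisfies the CLT, with variance
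\[
\sigma^2(f)=\sum_{h\in\Z}\Cov\big(f(\bX(0)),f(\bX(h))\big).
\]
Together with Eq. (\ref{markov}), this proves a). We prove b) in three steps.

\emph{i) Lipschitz functions.} Let $f$ be bounded and Lipschitz, and let $\beta=\min(1,\alpha/3)$. Coupling two copies of the chain with the same noise gives
\[
|P^nf(x)-\Pi f|\leq C\|\Theta^n\|^\beta\,\E|x-\bX(0)|^\beta .
\]
Since $2\beta<\alpha$, the right-hand side belongs to $L^2(\mu)$. So there is $\vartheta<1$ such that
\begin{equation}\label{lip}
\|P^nf-\Pi f\|_{L^2(\mu)}\leq C\vartheta^n,
\end{equation}
where $C$ depends on $f$ only through bounds on its supremum and its Lipschitz constant. In particular $f$ satisfies the CLT.

\emph{ii) The ratio $\sigma(f)/\|f\|_{L^2(\mu)}$ is unbounded on $\mathcal L$.} By Eq. (\ref{Tnorm}), all powers of $T$ have norm $1$ on $L^2(M)$. Given $n$, choose $V\geq0$ with $\|V\|=1$ and $\|T^nV\|\geq1/2$ in that space. Put $W=\sum_{i=0}^nT^iV$. The summands are nonnegative and each has norm at least $1/2$. Hence
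\[
\|W\|^2\geq(n+1)/4,\qquad\|TW-W\|\leq2 .
\]
Fix $H\in\N$. For large $n$ we obtain a function $W\geq0$ with
\[
\int W\,T^hW\,dM>\tfrac12\int W^2\,dM,\qquad0\leq h\leq H .
\]
By density, there is a nonnegative $W\in\mathcal L$ with the same property.

Consider $W_R=W(\cdot/R)$ for $R\geq1$. Since $W_R\geq0$, its autocovariance at any lag $h$ is at least $-(\Pi W_R)^2\geq-CR^{-2\alpha}$. By Eq. (\ref{lip}), it is also at least $-C\vartheta^{|h|}$, with $C$ independent of $R$. The negative autocovariances therefore add up to $O(R^{-2\alpha}\log R)=o(R^{-\alpha})$. Applying Eq. (\ref{limits}) at the lags $|h|\leq H$, we conclude that
\[
\liminf_{R\to\infty}\frac{\sigma^2(W_R)}{\|W_R\|^2_{L^2(\mu)}}\geq H .
\]

\emph{iii) The category argument.} For $K\in\N$, the set
\[
F_K=\{f\in L^2(\mu):\ \Pr(|S_nf|>K)\leq1/10\ \text{ for all }n\}
\]
is closed. Every $f$ for which $\{S_nf\}$ is tight belongs to some $F_K$. Suppose that $F_K$ contains a closed ball of radius $\delta>0$. Each $g$ with $\|g\|_{L^2(\mu)}\leq\delta$ is then a difference of two elements of $F_K$, so $\Pr(|S_ng|>2K)\leq1/5$ for all $n$. If also $g\in\mathcal L$, step i) gives $\sigma(g)\leq2K$, because a standard normal variable exceeds $1$ in modulus with probability greater than $1/5$. This contradicts step ii). Hence every $F_K$ is nowhere dense. \qed

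\section*{Appendix D: Proofs of Theorem \ref{ma} and Lemma \ref{cross}}

\begin{proof}[Proof of Theorem \ref{ma}]
We scale the noise so that its L\'evy measure satisfies $\Lambda(|z|>t)=t^{-\alpha}$. Put
\[
u_k=(\psi_k,\psi_{k-1},\dots),\qquad v_k=(\psi_k,\psi_{k+1},\dots),
\]
and let $u_k^N$, $v_k^N$ consist of the first $N$ entries. Consider the blocks $(Y(0),\dots,Y(1-N))$ and $(Y(h),\dots,Y(h+N-1))$. Their joint L\'evy measure $\nu_{h,N}$ is the sum over $k\in\Z$ of the images of $\Lambda$ under $z\mapsto(zu_k^N,zv_{k+h}^N)$. Functions of finite blocks are dense in $L^2$, so Lemma \ref{op} gives
\[
\rho(h)=\sup_N\Op(\nu_{h,N}).
\]

\emph{i) Suppose that Eq. (\ref{geom}) holds.} We take $c_\pm=0$ if the corresponding tail of the filter is eventually zero. Then $\gamma=\max(|c_+|,|c_-|)^{1/m}$. Let $\varphi,\chi$ vanish at the origin and have norm $1$ in $L^2(\nu_{h,N})$. Define $e_k,g_k\geq0$ by
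\[
e_k^2=\int\varphi(zu_k^N)^2\,\Lambda(dz),\qquad g_k^2=\int\chi(zv_k^N)^2\,\Lambda(dz),
\]
so that $\sum_ke_k^2=\sum_kg_k^2=1$. By the homogeneity and symmetry of $\Lambda$, we have $g_{k+m}=|c_+|^{\alpha/2}g_k$ and $e_{-k-m}=|c_-|^{\alpha/2}e_{-k}$ for all $k$ beyond the threshold in Eq. (\ref{geom}).

Fix $\vartheta\in(\gamma^{\alpha/2},1)$. Then $g_k\leq C\vartheta^{\max(k,0)}$ and $e_k\leq C\vartheta^{\max(-k,0)}$, where $C$ does not depend on $h$, $N$, $\varphi$ or $\chi$. By the Cauchy--Schwarz inequality,
\[
\Big|\int\varphi\chi\,d\nu_{h,N}\Big|\leq\sum_ke_kg_{k+h}\leq C(h+1)\vartheta^h .
\]
Hence $\limsup_h\rho(h)^{1/h}\leq\gamma^{\alpha/2}$.

For the lower bound let $h'\geq h$ and $\psi_k\psi_{k+h'}\neq0$. Take $N=1$, $\varphi(u)=\mathbf 1_{\{|u|>|\psi_k|\}}$ and $\chi(v)=\mathbf 1_{\{|v|>|\psi_{k+h'}|\}}$. This gives
\[
\rho(h)\geq\rho(h')\geq\frac{|\psi_k\psi_{k+h'}|^{\alpha/2}}{\sum_i|\psi_i|^\alpha}.
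\]
Let $\gamma>0$. Far enough in one of the two tails, any $m$ consecutive indices include an index $i$ with $|\psi_i|\geq c\gamma^{|i|}$. We pair such a coefficient with a fixed nonzero coefficient, at a distance $h'\in[h,h+m)$. This yields $\rho(h)\geq c\gamma^{\alpha h/2}$ for large $h$.

\emph{ii) Suppose that Eq. (\ref{geom}) fails.} If each tail satisfied its own relation, we could pass to a common multiple of the two values of $m$. Since time reversal does not change $\rho$, we may assume that the right tail satisfies no such relation. Then no $v_k$ is zero. Also no two of the sequences $v_k$ are proportional, since proportionality would give such a relation, with $|c_+|<1$ by summability.

Let $S$ be the shift, so that $Su_k=u_{k-1}$. Call a nonzero sequence $x$ \emph{cyclic} if $S^mx=ax$ for some $m\geq1$ and $a\neq0$. If $u_i$ and $u_k$ are nonzero and proportional, with $i\neq k$, then both are cyclic.

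We claim that $u_k$ is not cyclic for all large $k$. Suppose that $u_{k_0}$ is cyclic, with $S^mu_{k_0}=au_{k_0}$, and that $u_k$ is cyclic too. Then $u_k$ is a multiple of some $u_i$ with $i\leq k_0$, which is a shift of $u_{k_0}$. So $S^mu_k=au_k$, with the same $m$ and $a$. If this happened for arbitrarily large $k$, we would have $\psi_{i-m}=a\psi_i$ for all $i\in\Z$. This is impossible when $0<\sum_i|\psi_i|^\alpha<\infty$, and the claim follows.

We can therefore choose $k$ with $\psi_k\neq0$ such that no other nonzero $u_i$ is proportional to $u_k$. Given $h$, choose $h'\geq h$ with $\psi_{k+h'}\neq0$. Let $\varphi_N$ and $\chi_N$ be the indicators of the sets $\{zu_k^N:|z|>1\}$ and $\{zv_{k+h'}^N:|z|>1\}$. The $k$-th summand of $\nu_{h',N}$ alone gives $\int\varphi_N\chi_N\,d\nu_{h',N}\geq1$. On the other hand,
\[
\int\varphi_N^2\,d\nu_{h',N}=\sum_{i:\ u_i^N=(\psi_i/\psi_k)u_k^N}\Big|\frac{\psi_i}{\psi_k}\Big|^\alpha\longrightarrow1\qquad\text{as }N\to\infty,
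\]
by dominated convergence. In the same way $\int\chi_N^2\,d\nu_{h',N}\to1$. Hence $\rho(h)\geq\rho(h')=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
The first bound can also be read from \cite[Theorem~1.3]{CC}. Put $n(\varphi)^2=\int\varphi(t)^2|t|^{-1-\alpha}dt$. Both components are nondegenerate, so the norms in the definition of $\Op$ are fixed positive multiples of $n(\varphi)$ and $n(\chi)$. Let $\nu$ be the L\'evy measure of $(X_1(0),X_2(h))$. Applying the Cauchy--Schwarz inequality on each line in Eq. (\ref{levy}), we get
\begin{align*}
\int|\varphi\chi|\,d\nu&\leq c_\alpha\,n(\varphi)\,n(\chi)\sum_{j\geq0}\int_{S_2}\big|(\Theta^js)_1(\Theta^{j+h}s)_2\big|^{\alpha/2}\,\Gamma(ds)\\
&\leq C\|\Theta^h\|^{\alpha/2}\,n(\varphi)\,n(\chi).
\end{align*}
Lemma \ref{op} gives the first claim.

In the second claim, the upper bound follows from the definition of $\rho(h)$. For the lower bound, consider the L\'evy measure of $(\bX(-1),\dots,\bX(h+1))$. It is the sum over $j\leq h+1$ of the images of $\Lambda$ under the maps sending $z$ to the path $x(t)=\Theta^{t-j}z\,\mathbf 1_{\{t\geq j\}}$. Since $M$ does not charge the axes, almost every path has the following property at each $t\leq h$: either $x(t)=0$, or both coordinates of $x(t)$ are nonzero and $x(t+1)=\Theta x(t)$.

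If $x_1(-1)=0$, then $x(-1)=0$. Otherwise $x_2(-1)=(x_1(0)-a_1x_1(-1))/a_2$. Thus $x(-1)$ is almost everywhere a Borel function of $(x_1(-1),x_1(0))$ that vanishes at the origin. Since $a_3\neq0$, $x(h)$ is such a function of $(x_2(h),x_2(h+1))$. The value of $\Op$ for the two pairs is therefore at least its value for $(\bX(-1),\bX(h))$. By Lemma \ref{op} and Eq. (\ref{markov}), this is the required lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Br83} R.~C. Bradley. Information regularity and the central limit question. \emph{Rocky Mountain Journal of Mathematics}, 13:77--97, 1983.

\bibitem{Br05} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem{CC} Y.~Chang and Q.~Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109.

\bibitem{DR} R.~Davis and S.~Resnick. Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Annals of Probability}, 13:179--195, 1985.

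\bibitem{GaW} T.~Gallay and C.~E. Wayne. Invariant manifolds and the long-time asymptotics of the Navier--Stokes and vorticity equations on $\R^2$. \emph{Archive for Rational Mechanics and Analysis}, 163:209--258, 2002.

\bibitem{GGK} I.~Gohberg, S.~Goldberg and M.~A. Kaashoek. \emph{Classes of Linear Operators, Vol.~I}. Basel: Birkh\"auser, 1990.

\bibitem{GL} M.~I. Gordin and B.~A. Lifshits. The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394, 1978.

\bibitem{GW} A.~Grzesiek and A.~Wy{\l}oma\'nska. Asymptotic behavior of the cross-dependence measures for bidimensional AR(1) model with $\alpha$-stable noise. arXiv preprint, 2019.

\bibitem{Hag} O.~H\"aggstr\"om. On the central limit theorem for geometrically ergodic Markov chains. \emph{Probability Theory and Related Fields}, 132:74--82, 2005.

\bibitem{HS} H.~Helson and D.~Sarason. Past and future. \emph{Mathematica Scandinavica}, 21:5--16, 1967.

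\bibitem{KR} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and its Applications}, 5:204--208, 1960.

\bibitem{KM} I.~Kontoyiannis and S.~P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probability Theory and Related Fields}, 154:327--339, 2012.

\bibitem{MPP} G.~Metafune, D.~Pallara and E.~Priola. Spectrum of Ornstein--Uhlenbeck operators in $L^p$ spaces with respect to invariant measures. \emph{Journal of Functional Analysis}, 196:40--60, 2002.

\bibitem{Now} J.~Nowicka. Asymptotic behavior of the covariation and the codifference for ARMA models with stable innovations. \emph{Communications in Statistics. Stochastic Models}, 13:673--685, 1997.

\bibitem{Pes} S.~Peszat. L\'evy--Ornstein--Uhlenbeck transition semigroup as second quantized operator. \emph{Journal of Functional Analysis}, 260:3457--3473, 2011.

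\bibitem{PT} T.~D. Pham and L.~T. Tran. Some mixing properties of time series models. \emph{Stochastic Processes and their Applications}, 19:297--303, 1985.

\bibitem{RW} M.~R\"ockner and F.-Y. Wang. Harnack and functional inequalities for generalized Mehler semigroups. \emph{Journal of Functional Analysis}, 203:237--261, 2003.

\bibitem{ST} G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. New York: Chapman \& Hall, 1994.

\bibitem{Sar} R.~Sarkar. Spectral theory of non-local Ornstein--Uhlenbeck operators. arXiv preprint, 2025.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge: Cambridge University Press, 1999.

\bibitem{Wit} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics}, 28:100--113, 1975.

\end{thebibliography}

\end{document}
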